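# Probe-then-Commit Without Ground Truth: Minimax Limits of Multi-Modal Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probe-then-commit (PtC) resource selection, an agent probes $q$ of $K$ links or servers, receives $M$ noisy readings of each probed $d$-dimensional outcome, and executes one candidate. Existing guarantees fuse the readings linearly and compare with the best fixed arm. We determine when the agent can match the *best probing, fusion and commit policy*, with all outcome and noise laws unknown and no true outcome ever revealed. If the noise density of modality $m$ has smoothness $s_m$, the minimax regret is
$$\Theta\Big(T\,(\log\log T/\log T)^{s_1+\dots+s_M}\Big).$$
For general smoothness classes, regret $T^{1-\Omega(1)}$ is attainable if and only if the product of the modalities' spectral tails at frequency $U$ is $e^{-\Omega(U\log U)}$. Thus analytic noise densities still force regret $T^{1-o(1)}$, whereas a Gaussian component of any fixed size permits $T^{1/2+o(1)}$. The upper bounds follow from a stability inequality for posterior means. The lower bounds use a resonance between a lattice-valued outcome and all $M$ noise laws.

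## I. Introduction

Wireless and edge devices choose links and servers from indirect evidence. Channel estimates, ping times and load reports all describe a candidate's current quality, each with its own error law. Shi [1] models this by the PtC protocol. In its multi-modal version, the learner sees only noisy readings, averages them with fixed weights, and is compared with the best fixed arm.

A fixed arm makes no use of the readings, so this benchmark does not measure what the modalities are worth. Their full value is attained by a policy that commits according to the posterior mean of each outcome given all its readings. We ask whether that policy can be learned. There are three obstacles. (i) *No labels:* the loss of a fusion rule is never observed. (ii) *No calibration:* the noise laws are unknown and differ across modalities. (iii) *Irregular outcomes:* rates and queue lengths are often discrete, so their laws cannot be assumed smooth.

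Our contributions are as follows.

- **A stability inequality (Sec. V-A).** The law of the readings determines the optimal fusion rule, stably up to the *product* of the modalities' spectral tails. Characteristic functions may vanish, and the bounded outcome may have any law.
- **An algorithm (Secs. IV and V-B).** It learns which arms to probe and how to commit, for any Lipschitz scalarizer.
- **Minimax rates and a threshold (Sec. V-C).** We find the exact order of regret under finite smoothness, and a necessary and sufficient condition for a polynomial rate.
- **Offline fusion (Sec. VI).** The same rates govern empirical Bayes estimation from heterogeneous measurements.

The table summarizes the results. Here $U_T=\log T/\log\log T$, and spectral tails are defined in Sec. II-B.

| Spectral tail of modality $m$ | Minimax regret | Upper bound if outcomes are revealed |
|---|---|---|
| $U^{-s_m}$ | $\Theta(T\,U_T^{-\sum_m s_m})$ | $T^{1-\Omega(1)}$ |
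| $e^{-U^\rho}$, $0<\rho\le1$ | $T\exp(-\Theta(U_T^{\rho}))$ | $\tilde O(\sqrt T)$ |
| $e^{-U^\rho}$, $1<\rho\le2$ | $T^{1/2+o(1)}$ | $\tilde O(\sqrt T)$ |

### A. Related Work

*1) Bandits with probes.* Bhaskara et al. [2] showed that exact probes can give horizon-independent regret against the best fixed arm, and Guan [3] obtained the minimax order. Noisy comparison probes are studied in [4], and sources with unknown noise levels in [5]. These works do not compete with an optimal fusion rule. Our planning step uses standard optimism for vector rewards, as in [6].

*2) Repeated measurements.* Kotlarski [7] identified a latent law from two noisy measurements with nonvanishing characteristic functions, a condition relaxed in [8]. The closest work is by Capitao-Miniconi, Gassiat and Lehéricy [9], building on [10]. With unknown noise, they estimate a compactly supported $\beta$-smooth *signal density* at the minimax squared rate $(\log\log n/\log n)^{2\beta}$. The frequency scale $U_n$ therefore already appears in their work.

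Their lower bound does not imply ours. With known Gaussian noise, for example, deconvolution is logarithmically slow while posterior means are learned at nearly parametric rates [11]. Our rates assume no signal smoothness and are governed by the smoothness of the *noise*.

*3) Empirical Bayes.* Jiang and Zhang [11] control posterior-mean error by marginal-density error under known Gaussian noise. Theorem 1 is an analogue for unknown, heterogeneous noise. It combines Kotlarski's identity with the Fourier form of Tweedie's formula in [12]. For identically distributed replicates, Aurora [13] needs no noise model, but targets rules built by holding out one replicate. Our benchmark conditions on all readings jointly.

**Notation:** $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$, and $\mathcal Fg(u)=\int g(y)e^{iuy}dy$. Positive constants $c,C$ may change between lines. They depend only on $d$, $M$ and the parameters of Assumption 1, and in Theorem 4 also on $K,q$.

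## II. Problem Formulation

### A. System Model and PtC Protocol

Let $2\le q\le K$, $M\ge2$ and $D=dM$. In round $t$, arm $k$ has an outcome $\mathbf r_t(k)\in[0,1]^d$ and readings
$$z_t^{(m,j)}(k)=r_t^{(j)}(k)+\eta_t^{(m,j)}(k),\qquad m\in[M],\ j\in[d].$$
Rounds are i.i.d. and arms are independent. The scalar noises are independent of one another and of the outcomes. Each outcome vector has an arbitrary law.

The learner chooses $S_t$ with $|S_t|=q$, sees the readings of these arms, and commits to some $k_t\in S_t$. It earns $\mathbf r_t(k_t)$ but observes only readings.

An *arm model* consists of an outcome law and noise densities $f_{m,j}$. Its reading vector $Z\in\mathbb R^D$ has density $p$, and we put
$$h^{(j)}(z)=\mathbb E\Big[r^{(j)}\prod_{m,i}f_{m,i}\big(z^{(m,i)}-r^{(i)}\big)\Big]=\mathbb E[r^{(j)}\mid Z=z]\,p(z).\tag{1}$$

### B. Noise Classes

Fix an even Schwartz function $\psi$ such that $\mathcal F\psi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Write $\psi_U(y)=U\psi(Uy)$. The *spectral tail* of $f$ is
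$$\mathcal E(f,U)=\|f-\psi_U*f\|_1 .$$
Fix nondecreasing profiles $\theta_m$ satisfying $s\log U\le\theta_m(U)\le\bar sU^2$ for $U\ge1$, where $s,\bar s>0$. Let $\bar\theta=\sum_m\theta_m$.

**Assumption 1 (Admissible noise).** Every noise satisfies $\mathbb Ee^{x\eta}\le e^{\sigma^2x^2/2}$ for all real $x$, and hence has mean zero. Its density satisfies $\mathcal E(f_{m,j},U)\le Be^{-\theta_m(U)}$ for all $U\ge1$.

The learner knows $\sigma$, $B$ and the profiles. The profile $s\log U$ expresses $L^1$ smoothness of order $s$. Uniform quantization noise has $s=1$, and the profile $U$ forces analytic densities. By Cauchy–Schwarz and Plancherel,
$$\mathcal E(f,U)\le C\Big(\int_{|u|\ge U}|\mathcal Ff|^2+|(\mathcal Ff)'|^2\Big)^{1/2}.\tag{2}$$
Convolution with a probability law does not increase $\mathcal E$. So any noise with an independent Gaussian component admits a profile $cU^2$.

### C. Performance Metric

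A one-round policy $\pi$ consists of a distribution over probe sets and a randomized commit rule based on the readings. Let $\boldsymbol\mu(\pi)$ be the mean outcome it earns. For a scalarizer $\phi$ that is $L_\phi$-Lipschitz in $\ell_\infty$, a learner using $\pi_t$ in round $t$ has regret
$$R_T=\sum_{t=1}^T\Big(\sup_\pi\phi(\boldsymbol\mu(\pi))-\phi(\boldsymbol\mu(\pi_t))\Big).$$
For linear $\phi$, its expectation is the usual expected regret against the best PtC policy. Let $R_T^*$ be the minimax expected regret over admissible instances, for the worst known scalarizer with $L_\phi=1$. Our lower bounds use $\phi(v)=v_1$.

## III. Motivating Examples

*1) On/off links.* Let $K=q=2$. Link 1 has quality $0$ or $1$ with equal probability, and link 2 has quality $1/2$. Let the noises be uniform with half-widths at least $1$.

With positive probability, all readings of link 1 lie in $(1,1.1)$ and all readings of link 2 lie in $(1.2,1.5)$. If one half-width equals $1$, link 1 is then certainly on. Yet every weighted average prefers link 2. Committing to the larger fused reading therefore has linear regret.

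*2) Thermal noise.* A receiver error often combines Gaussian thermal noise with interference of unknown law. Theorem 4(d) gives regret $T^{1/2+o(1)}$ in this case.

## IV. Algorithm Design

The algorithm fits a model to the observed law of the readings and plans optimistically in that model. It takes a frequency cutoff $U\ge2$ and a bandwidth $V\ge1$.

### A. Confidence Bounds

From $n\ge1$ probes $Z_1,\dots,Z_n$ of an arm, form $\hat p=\frac1n\sum_i\psi_V^{\otimes D}(\cdot-Z_i)$. For sufficiently large constants $C_1,C_2\ge1$, set
$$\varepsilon_n=C_1\Big(\sum_me^{-\theta_m(V)}+\sqrt{V^D\log(KT)/n}\Big),$$
$$b(n)=\min\Big\{1,\ \varepsilon_ne^{C_2(U\log U+\sqrt{\log T})}+2B^Me^{-\bar\theta(U)}\Big\},\qquad b(0)=1.$$
Let $N_t(k)$ count the probes of arm $k$ before round $t$. The bonus of a policy is
$$\beta_t(\pi)=\sum_k\mathbb P_\pi(k\in S)\,b(N_t(k)).$$

### B. Probe Selection and Commit

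**Algorithm 1 (Fit-PtC).** In round $t$:

1. **Fit.** For each arm, choose an admissible model whose reading density satisfies $\|\tilde p-\hat p\|_1\le\varepsilon_{N_t(k)}/2$. If there are no samples or no such model, choose any admissible model.
2. **Plan.** Let $\tilde{\boldsymbol\mu}_t$ denote policy values in the fitted models. Choose $\pi_t$ maximizing $\phi(\tilde{\boldsymbol\mu}_t(\pi))+L_\phi\beta_t(\pi)$ to within $L_\phi/T$.
3. **Probe and commit** according to $\pi_t$, and store the readings.

The tolerances allow both choices to be made measurably from countable dense families. We do not claim that these steps are computationally efficient.

## V. Theoretical Results

### A. Stability of Optimal Fusion

**Theorem 1 (Stability).** Consider two arm models with $\sigma$-sub-Gaussian noise densities and $\|p-\tilde p\|_1\le\varepsilon$, where $0<\varepsilon\le1/e$. For every $j\in[d]$ and $U\ge2$,
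$$\|h^{(j)}-\tilde h^{(j)}\|_1\le\varepsilon\,e^{C(U\log U+\sqrt{\log(1/\varepsilon)})}+\prod_{m=1}^M\mathcal E(f_{m,j},U)+\prod_{m=1}^M\mathcal E(\tilde f_{m,j},U).$$
The constant $C$ depends only on $\sigma$ and $M$.

Because the tails multiply, one sufficiently smooth modality stabilizes the fusion of all of them. The complete proof is in Appendix A.

*Proof sketch.* Any other modality calibrates modality $m$ at frequencies where the outcome's characteristic function is not too small. Up to frequency $2U$, that function has modulus at least $e^{-CU\log U}$ on suitable complex circles. Cauchy's formula transfers the resulting estimate to the real line. The only uncontrolled part of $h^{(j)}$ has high frequency in all $M$ readings at once.

### B. Regret Upper Bound

**Theorem 2 (Regret of Fit-PtC).** Under Assumption 1, for $T\ge3$, let
$$W=qT\sum_me^{-\theta_m(V)}+\sqrt{V^DKqT\log(KT)}.$$
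Then Algorithm 1 satisfies
$$\mathbb E R_T\le CL_\phi\Big(K+qTe^{-\bar\theta(U)}+We^{C(U\log U+\sqrt{\log T})}\Big).\tag{3}$$
If the outcomes of the probed arms are revealed after each round, regret $CL_\phi(K+W)$ is attainable.

Here $W$ is the ordinary cost of density estimation. The terms involving $U$ come from the absence of ground truth. The proof is in Appendix B.

### C. Lower Bounds and Minimax Rates

From now on, $\sigma$ and $B$ are fixed and sufficiently large in terms of $M$ and the profiles.

**Theorem 3 (Lower bounds).** For all large $T$,
$$R_T^*\ge c\max\big\{\sqrt T,\ Te^{-C\bar\theta(CU_T)}\big\}.\tag{4}$$
If $\theta_m(U)=s_m\log U$ for every $m$, then $R_T^*\ge cT\,U_T^{-\sum_ms_m}$.

*Proof sketch.* We add a small oscillation to each noise density and one to the outcome law. Their frequencies resonate only when all $M+1$ oscillations act together. A lattice-valued outcome suppresses every partial interaction to $T^{-3}$. Translating the outcome's oscillation one way and the noise oscillations the other way then leaves the readings almost unchanged, but reverses the optimal decision. Appendix C gives the complete proof.

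**Theorem 4 (Minimax regret).** Fix all parameters other than $T$.

(a) If $\theta_m(U)=s_m\log U$, then $R_T^*=\Theta\big(T(\log\log T/\log T)^{s_1+\dots+s_M}\big)$.

(b) If $\theta_m(U)=U^\rho$ with $0<\rho\le1$, then $R_T^*=T\exp(-\Theta(U_T^\rho))=T^{1-o(1)}$.

(c) $R_T^*=O(T^{1-c})$ for some $c>0$ if and only if
$$\liminf_{U\to\infty}\frac{\bar\theta(U)}{U\log U}>0 .$$

(d) If $\theta_m(U)/(U\log U)\to\infty$ for every $m$, then $R_T^*=T^{1/2+o(1)}$. For profiles $cU^2$, we have $R_T^*\le\sqrt T\exp(C\sqrt{\log T}\log\log T)$.

The proof is in Appendix D.

*Remark 1 (Dithering).* Suppose the noises are merely sub-Gaussian, possibly without densities. The learner can add Gaussian noise of any fixed positive variance to its readings. By (d), it then has regret at most $T^{1/2+o(1)}$ against the best policy that uses the dithered readings.

## VI. Extension: Offline Fusion and Frontier Learning

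Given $n$ probes of one admissible arm, let $\mathcal R_n^*$ be the minimax risk for the posterior mean under the loss
$$\int\big|\hat m(z)-\mathbb E[r^{(1)}\mid Z=z]\big|\,p(z)\,dz.$$

**Theorem 5 (Empirical Bayes with heterogeneous unknown noise).** For all large $n$,
$$ce^{-\bar\theta(CU_n)}-n^{-2}\le\mathcal R_n^*\le Ce^{-\bar\theta(cU_n)}+Cn^{-c}.$$
In particular, $\mathcal R_n^*=\Theta(U_n^{-\sum_ms_m})$ in case (a) of Theorem 4. In case (d), $\mathcal R_n^*\le n^{-1/2+o(1)}$.

The proof is in Appendix E.

*Remark 2 (Pareto frontier).* Inequality (8) below holds for all policies simultaneously. After $T$ rounds of round-robin probing, with probability at least $1-1/T$, the fitted and true regions $\{\boldsymbol\mu(\pi)\}$ are therefore within $\ell_\infty$ Hausdorff distance $q\,b(\lfloor qT/K\rfloor)$. One fit serves every scalarizer.

## VII. Conclusion

Without ground truth, the learnability of optimal fusion is governed by the product of the modalities' spectral tails at frequency $\log T/\log\log T$. We leave open the exact exponent when $\bar\theta(U)\asymp U\log U$, the optimal dependence on $K$ and $q$, and efficient computation.

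## Appendix A: Proof of Theorem 1

### Step 0: Two Facts About Entire Functions

**Lemma 1 (Cartan's estimate [14, Ch. I, Thm. 11]).** Let $g$ be entire with $g(0)=1$, and let $R>0$ and $0<\zeta\le3e/2$. Outside discs whose radii sum to at most $4\zeta R$, every $w$ with $|w|\le R$ satisfies
$$\log|g(w)|\ge-\Big(2+\log\frac{3e}{2\zeta}\Big)\log\max_{|w'|=2eR}|g(w')|.$$

**Lemma 2.** Let $\chi$ be the characteristic function of a $\sigma$-sub-Gaussian variable, and let $0<\varepsilon\le1/e$. Put $\Lambda=|\chi'|/(|\chi|+\varepsilon)$. For every real $u$, the area integral of $\Lambda$ over $|w-u|\le1$ is at most $C\log(1/\varepsilon)$.

*Proof.* We use a standard Caccioppoli argument. The function $\chi$ is entire, with $|\chi|\le e^{2\sigma^2}$ on $|\operatorname{Im}w|\le2$. For $v=\log(1+|\chi|^2/\varepsilon^2)\ge0$, differentiation gives
$$\Delta v=\frac{4\varepsilon^2|\chi'|^2}{(|\chi|^2+\varepsilon^2)^2},\qquad|\nabla v|^2=\frac{4|\chi|^2|\chi'|^2}{(|\chi|^2+\varepsilon^2)^2}.$$
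Hence $\Delta(v+v^2/2)\ge\Delta v+|\nabla v|^2\ge4\Lambda^2$. Multiply by a smooth nonnegative cutoff that equals $1$ on $|w-u|\le1$ and is supported in $|w-u|\le2$. Integrating by parts twice bounds the integral of $\Lambda^2$ over the unit disc by $C\log^2(1/\varepsilon)$. Cauchy–Schwarz finishes the proof. ∎

### Step 1: Observable Transforms

Fix $j$, a modality $m$, and another modality $m'$. Let $Y=r+\eta$ and $Y'$ be their readings of objective $j$. Let $X$ collect all readings except $Y$, and write $z=(y,x)$. Let $\chi,\chi_r$ be the characteristic functions of $\eta,r$.

For a complex measurable $g$ with $|g|\le1$, put $a(w)=\mathbb E[g(X)e^{iwr}]$. Independence and zero noise means give
$$\begin{aligned}
A_0(w)&:=\mathbb Ee^{iwY}=\chi_r\chi, & A_1(w)&:=\mathbb E[(Y-Y')e^{iwY}]=-i\chi_r\chi',\\
P_0(w)&:=\mathbb E[g(X)e^{iwY}]=a\chi, & P_1(w)&:=\mathbb E[g(X)\eta e^{iwY}]=-ia\chi'.
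\end{aligned}$$
In particular, $A_0P_1=A_1P_0$. Also put $J(w)=\mathbb E[g(X)Ye^{iwY}]$. Tildes denote the second model, with the same $g$.

The functions $A_0,A_1,P_0,J$ depend only on $p$. On $|\operatorname{Im}w|\le1$, each differs from its counterpart by at most
$$\int e^{2(|y|+|y'|)}|p-\tilde p|\le\varepsilon_1:=\varepsilon e^{C\sqrt{\log(1/\varepsilon)}}.$$
To see this, split the integral at $|y|+|y'|=C'\sqrt{\log(1/\varepsilon)}$. For large $C'$, Cauchy–Schwarz and the sub-Gaussian tails bound the outer part by $\varepsilon$.

### Step 2: The Unobservable Transform

Let $0<\kappa\le1$. Suppose $|\operatorname{Im}w|\le1$ and $|\chi_r(w)|,|\tilde\chi_r(w)|\ge\kappa$. Using $A_0P_1=A_1P_0$ in both models gives
$$A_0(P_1-\tilde P_1)=A_1(P_0-\tilde P_0)+(A_1-\tilde A_1)\tilde P_0+(\tilde A_0-A_0)\tilde P_1 .$$
On this strip, $|a|$, $|\chi_r|$ and their counterparts are at most $e$. Thus
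$$\kappa|\chi|\,|P_1-\tilde P_1|\le e\varepsilon_1(|\chi'|+|\tilde\chi|+|\tilde\chi'|).$$
Add the same inequality with the models exchanged, and the trivial bound $\kappa\varepsilon|P_1-\tilde P_1|\le e\varepsilon_1(|\chi'|+|\tilde\chi'|)$. Dividing by $\kappa(|\chi|+|\tilde\chi|+\varepsilon)$ yields
$$|P_1-\tilde P_1|\le3e\,\varepsilon_1\kappa^{-1}(1+\Lambda+\tilde\Lambda).$$

Let $\delta=h^{(j)}-\tilde h^{(j)}$ and $\delta^\sharp(w,x)=\int\delta(y,x)e^{iwy}dy$. Since $r=Y-\eta$, the entire function
$$F(w)=\int g(x)\delta^\sharp(w,x)\,dx=(J-\tilde J)-(P_1-\tilde P_1)$$
satisfies, at every such $w$,
$$|F|\le C\varepsilon_1\kappa^{-1}(1+\Lambda+\tilde\Lambda).\tag{5}$$

### Step 3: Circles That Avoid the Zeros

We have $\chi_r(0)=1$ and $|\chi_r(w)|\le e^{|w|}$. Apply Lemma 1 to $\chi_r$ and $\tilde\chi_r$, with $R=3U$ and $\zeta=1/(192U)$. On $|w|\le3U$, outside discs whose diameters sum to at most $1/4$, both moduli are at least $\kappa=e^{-CU\log U}$.

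Fix a real $u$ with $|u|\le2U$. The radii in $[1/2,1]$ whose circles about $u$ miss all these discs have measure at least $1/4$. Apply Cauchy's formula on each such circle and integrate over the radius. By (5) and Lemma 2,
$$|F^{(l)}(u)|\le\varepsilon_2:=C\varepsilon_1\kappa^{-1}\log(1/\varepsilon),\qquad l=0,1,2.$$
Taking the supremum over $g$ gives
$$\int|\partial_u^l\delta^\sharp(u,x)|\,dx\le\varepsilon_2,\qquad|u|\le2U,\ l=0,1,2.\tag{6}$$

### Step 4: Combining the Modalities

Let $L_m$ denote convolution with $\psi_U$ in coordinate $(m,j)$. By Fourier inversion,
$$(1+y^2)L_m\delta(y,x)=\frac1{2\pi}\int e^{-iuy}(1-\partial_u^2)\big[\mathcal F\psi(u/U)\,\delta^\sharp(u,x)\big]du.$$
Integrate absolute values in $x$ using (6), divide by $1+y^2$, and integrate in $y$. This gives
$$\|L_m\delta\|_1\le CU\varepsilon_2\quad\text{for every }m.\tag{7}$$
The operators $L_m$ commute and have $L^1$ operator norm at most $\|\psi\|_1$. Moreover,
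$$\delta=\sum_m\prod_{l<m}(I-L_l)\,L_m\delta+\prod_m(I-L_m)\,\delta .$$
By (7), the sum has norm at most $CU\varepsilon_2$, which is bounded by the first term in the theorem.

In (1), the operator $\prod_m(I-L_m)$ replaces each $f_{m,j}$ by $f_{m,j}-\psi_U*f_{m,j}$. Hence $\|\prod_m(I-L_m)h^{(j)}\|_1\le\prod_m\mathcal E(f_{m,j},U)$. The same holds for $\tilde h^{(j)}$. ∎

## Appendix B: Proof of Theorem 2

### Step 1: A Confidence Event

Write $\Psi=\psi_V^{\otimes D}$. Smoothing one coordinate at a time gives $\|\Psi*p-p\|_1\le C\sum_me^{-\theta_m(V)}$. Cauchy–Schwarz with weight $\prod_i(1+z_i^2)$ gives
$$\mathbb E\|\hat p-\Psi*p\|_1\le\frac1{\sqrt n}\int\sqrt{\mathbb E\Psi^2(z-Z)}\,dz\le C\sqrt{V^D/n}.$$
Here we used $\int(1+y^2)\psi_V^2\le CV$ and $\mathbb E\prod_i(1+Z_i^2)\le C$, where $i$ ranges over coordinates.

Changing one sample changes $\|\hat p-\Psi*p\|_1$ by at most $2\|\psi\|_1^D/n$. By McDiarmid's inequality, $\|\hat p-p\|_1\le\varepsilon_n/4$ with probability at least $1-1/(KT^2)$.

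Successive probes of an arm are i.i.d. A union bound makes this estimate hold for all arms and all $n\le T$, with probability at least $1-1/T$. On that event each fit exists and satisfies $\|p-\tilde p\|_1\le\varepsilon_n$. Since $\varepsilon_n\ge T^{-1/2}$, Theorem 1 gives
$$\min\{1,\|p-\tilde p\|_1+\|h^{(j)}-\tilde h^{(j)}\|_1\}\le b(n).$$
This also holds if $n=0$ or $\varepsilon_n>1/e$, because then $b(n)=1$.

### Step 2: From Arm Models to Policy Values

Conditionally on a probe set $S$, coordinate $j$ of a policy's value is
$$\sum_{k\in S}\int\pi(k\mid S,z_S)\,h_k^{(j)}(z_k)\prod_{l\in S\setminus\{k\}}p_l(z_l)\,dz_S .$$
Replace the model of one arm $l\in S$ by its fit. The term $k=l$ changes by at most $\|h_l^{(j)}-\tilde h_l^{(j)}\|_1$. The remaining terms together change by at most $\|p_l-\tilde p_l\|_1$, since $0\le h_k^{(j)}\le p_k$ and the commit probabilities sum to one. The total change is also at most $1$. Replacing the arms in turn gives, on the confidence event,
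$$\|\boldsymbol\mu(\pi)-\tilde{\boldsymbol\mu}_t(\pi)\|_\infty\le\beta_t(\pi)\quad\text{for all }\pi,t.\tag{8}$$

### Step 3: Summing the Bonuses

By (8) and optimism, round $t$ costs at most $2L_\phi\beta_t(\pi_t)+L_\phi/T$. Failure of the confidence event contributes at most $L_\phi$ in expectation. Finally,
$$\mathbb E\sum_t\beta_t(\pi_t)=\mathbb E\sum_k\sum_{n=0}^{N_{T+1}(k)-1}b(n).$$
Using $\sum_kN_{T+1}(k)=qT$ and $\sum_k\sqrt{N_{T+1}(k)}\le\sqrt{KqT}$ proves (3).

If outcomes are revealed, also form $\hat h^{(j)}=\frac1n\sum_ir_i^{(j)}\Psi(\cdot-Z_i)$. The estimates of Step 1 apply to it, since $0\le r_i^{(j)}\le1$. Fit $p$ and all $h^{(j)}$ to within $\varepsilon_n/2$, and use $b(n)=\min\{1,2\varepsilon_n\}$. Steps 2 and 3 then give $CL_\phi(K+W)$. ∎

## Appendix C: Proof of Theorem 3

### Step 1: A Two-Point Reduction

Take $\phi(v)=v_1$. Every arm except arm 1 has first-objective outcome $1/2$, and all other objectives have outcome $0$. The noises in all these coordinates are $\mathcal N(0,v_0^2)$ with $v_0=\max\{1,4\sqrt{\bar s}\}$, which is admissible by (2).

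The two instances, labelled $\pm$, differ only in the first objective of arm 1. Subtract $1/2$ from that outcome and its readings, and call the results $x$ and $z\in\mathbb R^M$. Let $p^\pm$ be the density of $z$, and put
$$\Gamma^\pm(z)=\mathbb E_\pm[x\mid z]\,p^\pm(z),\qquad\mathcal J=\int[\min\{\Gamma^+,-\Gamma^-\}]^+ .$$

For a one-round policy, let $\kappa(z)$ be its probability of committing to arm 1 given $z$. This function is the same in both instances. The policy's value is $1/2+\int\kappa\Gamma^\pm$. As $q\ge2$, the optimum is $1/2+\int[\Gamma^\pm]^+$. Its two regrets therefore sum to at least
$$\int(1-\kappa)[\Gamma^+]^++\int\kappa[-\Gamma^-]^+\ge\mathcal J.$$
If the laws of $T$ samples from $p^+$ and $p^-$ are within total variation $1/2$, so are the two laws of each $\pi_t$. In that case,
$$R_T^*\ge T\mathcal J/4.\tag{9}$$

First take $x=\pm1/(4\sqrt{MT})$ with $\mathcal N(0,v_0^2)$ noise. The $T$-sample relative entropy is at most $1/8$, and $\mathcal J\ge1/(8\sqrt{MT})$. Thus $R_T^*\ge c\sqrt T$.

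### Step 2: A Lattice Variable With High-Order Cancellation

Set
$$\ell=\lceil8U_T\rceil,\quad Q=2^M-1,\quad\tau=\frac1{8Q\ell},\quad a=8\pi\ell,\quad a_m=2^{m-1}a.$$
Let $\xi_1,\dots,\xi_{2\ell}$ be independent and uniform on $\{\pm\frac12,\pm\frac32,\dots,\pm(Q-\frac12)\}$, and put $X=\tau\sum_i\xi_i$. Then $X$ is symmetric, $X/\tau$ is an integer, $|X|\le1/4$, and $\mathbb E|X|\le\ell^{-1/2}$. Put $Y=(-1)^{X/\tau}=e^{iQaX}$.

**Lemma 3.** Let $n$ be an integer not divisible by $2Q$. For any smooth Banach-space-valued function $H$ on $[-1/4,1/4]$,
$$\|\mathbb E[e^{inaX}H(X)]\|\le(8\ell)^{-2\ell}\sup_{|x|\le1/4}\|H^{(2\ell)}(x)\|.$$

*Proof.* We have $\mathbb Ee^{ina\tau\xi_1}=\mathbb Ee^{i\pi n\xi_1/Q}=0$. So the operator $\mathcal TH(x)=\mathbb E[e^{ina\tau\xi_1}H(x+\tau\xi_1)]$ annihilates constants. It follows that
$$\|\mathcal TH(x)\|\le Q\tau\sup_{|x'-x|\le Q\tau}\|H'(x')\|.$$
The operator commutes with differentiation. Iterate $2\ell$ times and evaluate at $x=0$. ∎

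In particular, $\mathbb Ee^{inaX}=0$ for these $n$, and $\mathbb EY=0$.

### Step 3: The Two Instances

Define the outcome laws by
$$\mathbb E_\pm H(x)=\tfrac12\mathbb E\big[H(X+\tfrac14)+H(X-\tfrac14)\big]+\tfrac12\mathbb E\big[YH(X\pm\tfrac14)\big].\tag{10}$$
These are probability laws on $[-1/2,1/2]$, because $|Y|=1$ and $\mathbb EY=0$. Call the two terms in (10) the *base* and *alternating* parts.

Fix a smooth even density $f_0$, constant and positive on $[-4,4]$ and supported in $[-5,5]$. Fix a smooth even $w_0$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Let $f,w$ be their convolutions with the $\mathcal N(0,v^2)$ density. We use $v=v_0$ to prove (4), and $v=\ell^{-1/4}$ for the sharper bound under profiles $s_m\log U$.

Define
$$g_m(y)=-a_m^{-2}\big(w(y)\cos a_my\big)''=\operatorname{Re}\big[w_m(y)e^{ia_my}\big],\qquad w_m=w-\frac{2iw'}{a_m}-\frac{w''}{a_m^2}.$$
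The noise densities are
$$f_m^\pm(y)=f(y)+\alpha_mg_m(y\pm\tfrac14),\qquad\alpha_m=c_*e^{-\theta_m(2a_m)},\tag{11}$$
where $c_*>0$ is a small constant. Put $\alpha=\prod_m\alpha_m$, so that $\alpha\ge ce^{-\bar\theta(CU_T)}$.

We check admissibility. As a second derivative, $g_m$ has zero integral and zero first moment. Comparing the functions before Gaussian convolution shows $|g_m(y\pm\frac14)|\le Cf(y)$. For small $c_*$, each $f_m^\pm$ is therefore a mean-zero density bounded by $2f$. It is sub-Gaussian with a parameter independent of $T$.

For $U\le2a_m$, monotonicity gives $\alpha_m\mathcal E(g_m,U)\le C\alpha_m\le Ce^{-\theta_m(U)}$. For $U>2a_m$, use (2) with
$$\mathcal Fg_m(u)=\frac{u^2}{2a_m^2}\big(\mathcal Fw(u-a_m)+\mathcal Fw(u+a_m)\big),$$
noting that $|u\pm a_m|\ge|u|/2$ when $|u|\ge U$. There are two cases.

- If $v=v_0$, then $\mathcal E(g_m,U)\le Ce^{-v_0^2U^2/16}\le Ce^{-\theta_m(U)}$.
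- If $v=\ell^{-1/4}$, then $\mathcal E(g_m,U)\le CU^{-s_m}$ uniformly in $\ell$, since $\mathcal Fw_0$ is Schwartz.

The same bounds hold for $\mathcal E(f,U)$ at every $U\ge1$. Both instances thus satisfy Assumption 1.

### Step 4: Only the Full Resonance Survives

For $\iota=0$ and $\iota=1$, the expression $\mathbb E_\pm[x^\iota\prod_mf_m^\pm(z_m-x)]$ equals $p^\pm(z)$ and $\Gamma^\pm(z)$ respectively. Expand it using (10) and (11). Each term selects one part of (10) and a set $I\subseteq[M]$ of perturbed modalities.

Split each $g_m$ into its two complex exponentials. Every resulting piece is a function of $z$ of modulus at most one, times $\mathbb E[e^{inaX}H(X,z)]$. Here
$$H(x,z)=(x+b)^\iota\prod_mH_m(z_m-x),\qquad|b|=\tfrac14,$$
and each $H_m$ is a translate of $f$, $w_m$ or $\overline{w_m}$. The integer $n$ is as follows.

- In the base part, $n=\sum_{m\in I}\pm2^{m-1}$. If $I\ne\emptyset$, then $0<|n|\le Q$.
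- In the alternating part, $n=Q+\sum_{m\in I}\pm2^{m-1}$. If $I\ne[M]$, then $0<n<2Q$.

Lemma 3 applies in both cases, with values in $L^1(dz)$.

By Hermite orthogonality, the $i$th derivative of the $\mathcal N(0,v^2)$ density has $L^1$ norm at most $\sqrt{i!}\,v^{-i}$. Since $v\ge\ell^{-1/4}$, we obtain $\|H_m^{(i)}\|_1\le C(2\ell^{3/4})^i$ for $i\le2\ell$. By Leibniz's rule and Lemma 3, all these pieces together have $L^1$ norm at most
$$C(8\ell)^{-2\ell}\big(2(M+1)\ell^{3/4}\big)^{2\ell}=T^{-4+o(1)}\le T^{-3}.$$

Two terms remain: the base part with $I=\emptyset$, and the alternating part with $I=[M]$. In the latter, the shifts by $\pm1/4$ cancel inside every $g_m$. Define
$$G_\iota(z)=\mathbb E\Big[YX^\iota\prod_mg_m(z_m-X)\Big],\qquad\Gamma_0(z)=\frac12\sum_{b=\pm1/4}\mathbb E\Big[(X+b)\prod_mf(z_m-X-b)\Big].$$
For $\iota=0$, both remaining terms are independent of the sign. Therefore
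$$\|p^+-p^-\|_1\le2T^{-3},\qquad\Big\|\Gamma^\pm-\Big(\Gamma_0+\frac\alpha2G_1\pm\frac\alpha8G_0\Big)\Big\|_1\le T^{-3}.\tag{12}$$
The first bound shows that (9) applies.

### Step 5: The Optimal Decisions Differ

The functions $w,w',w''$ are bounded uniformly in $T$. Hence $|G_1|\le C\ell^{-1/2}$, and
$$g_m(z_m-X)=w(z_m)\cos\big(a_m(z_m-X)\big)+O(|X|+1/\ell).$$
Expand the product of cosines. After multiplying by $Y$ and taking expectations, only the all-plus and all-minus signs survive. Thus, uniformly in $z$,
$$G_0(z)=2^{1-M}\cos\Big(\sum_ma_mz_m\Big)\prod_mw(z_m)+O(\ell^{-1/2}).$$

Let $\Omega=\{z\in[-1,1]^M:\cos(\sum_ma_mz_m)\ge1/2\}$. It occupies one third of the cube, since $z_1$ ranges over a whole number of periods. Also $w\ge c$ on $[-1,1]$. For large $T$, it follows that
$$G_0/8-|G_1|/2\ge2c_1>0\quad\text{on }\Omega.\tag{13}$$
Combining (12) and (13) gives
$$\mathcal J\ge c_1\alpha\operatorname{vol}\{z\in\Omega:|\Gamma_0(z)|\le c_1\alpha\}-2T^{-3}.$$

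*Profiles $s_m\log U$, with $v=\ell^{-1/4}$.* Here $\alpha\asymp U_T^{-\sum_ms_m}$. On $[-3/2,3/2]$, we have $f=f_0(0)+O(e^{-\sqrt\ell/2})$. The base part has mean zero, so $|\Gamma_0|\le Ce^{-\sqrt\ell/2}=o(\alpha)$ on the cube. Thus $\mathcal J\ge c\alpha$, and (9) proves the second claim of the theorem.

*General profiles, with $v=v_0$.* By symmetry $\Gamma_0(0)=0$, and $\Gamma_0$ is $C$-Lipschitz. The set above therefore contains a ball of radius $c\alpha/\ell$ about the origin. Since $\bar\theta(CU_T)\ge Ms\log\ell$, we get
$$\mathcal J\ge c\alpha^{M+1}\ell^{-M}-2T^{-3}\ge ce^{-C\bar\theta(CU_T)}-2T^{-3}.$$
Together with (9) and the bound $c\sqrt T$, this proves (4). ∎

## Appendix D: Proof of Theorem 4

### Step 1: A General Upper Bound

Let $\gamma=s/(2s+D)$ and $V=T^{1/(2s+D)}$. Then $W\le CT^{1-\gamma}\sqrt{\log T}$. Take $U=c_0U_T$ with $0<c_0\le1$, so that $U\log U\le c_0\log T$ for large $T$. For small enough $c_0$, (3) gives
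$$R_T^*\le CTe^{-\bar\theta(c_0U_T)}+CT^{1-\gamma/2}.\tag{14}$$

### Step 2: The Four Cases

In (a) and (b), the first term of (14) dominates. Theorem 3 supplies the matching lower bounds.

For (c), a positive lower limit gives $\bar\theta(c_0U_T)\ge c\log T$, and (14) yields a polynomial saving. Conversely, if $R_T^*=O(T^{1-c})$, then (4) forces $\bar\theta(CU_T)\ge c'\log T$ for all large $T$. Given a large $U$, take the largest $T$ with $CU_T\le U$. Then $\log T\ge c''U\log U$, and monotonicity of $\bar\theta$ gives a positive lower limit.

For (d), take $U=V=c_0U_T$ with any fixed $c_0\in(0,1]$. Every $\theta_m(U)/\log T$ tends to infinity, so (3) is at most $T^{1/2+Cc_0+o(1)}$. Since $c_0$ is arbitrary, this matches the exponent of the lower bound $c\sqrt T$. For profiles $cU^2$, take instead $U=V=C\sqrt{\log T}$ with $C$ large.

The table's last column follows from the second statement of Theorem 2. Use $V$ as in Step 1 for the first row, and $V=(\log T)^{1/\rho}$ for the others. ∎

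## Appendix E: Proof of Theorem 5

### Step 1: Upper Bound

Fit a model as in Algorithm 1, with $K=1$ and $T=n$. Output $\hat m=\tilde h^{(1)}/\tilde p\in[0,1]$, with $0/0=0$. Pointwise,
$$|\hat mp-h^{(1)}|\le|p-\tilde p|+|h^{(1)}-\tilde h^{(1)}|.$$
Step 1 of Appendix B bounds the risk by $b(n)+n^{-2}$. The choices of $U$ and $V$ in Appendix D give both upper bounds.

### Step 2: Lower Bound

Use the instances (10)–(11) with $T=n$ and $v=v_0$. We may assume that $\hat m$ takes values in $[0,1]$. By (12) and (13), its losses in the two instances sum to at least
$$\|\Gamma^+-\Gamma^-\|_1-\|p^+-p^-\|_1\ge\frac\alpha4\|G_0\|_1-4n^{-3}\ge c\alpha-4n^{-3}.$$
The two $n$-sample laws are within total variation $n^{-2}$. Hence one of the two risks is at least $ce^{-\bar\theta(CU_n)}-n^{-2}$. ∎
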